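\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oS}{\overline{S}}
\newcommand{\Ex}{\mathbb{E}}

\title{\bf Multicasting General Correlated Sources over an Acyclic Network of General Independent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} In 2009 Han gave a necessary and sufficient condition for multicasting correlated sources to several sinks over an acyclic network of independent noisy channels, when each channel is allowed an arbitrarily small extra rate. He assumed finite alphabets, stationary ergodic sources, and channels with the strong converse property. We remove these three assumptions. For arbitrary discrete sources and arbitrary independent channels on an acyclic network, we give a necessary and sufficient condition for transmissibility in the same sense. We also characterize when the optimal probability of correct decoding tends to zero, and find its logarithm in that case up to a factor $1+o(1)$. These results follow from a pair of bounds that hold at every block length and contain no alphabet size. The function in the upper bound is the best possible for every number of channels. For finite-alphabet memoryless sources and channels, on networks that may contain cycles, we obtain a single-letter formula for the exact exponent of correct decoding.

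{\bf Index terms:} network coding, correlated sources, multiple sinks, general channels, information spectrum, capacity function, transmissibility, strong converse exponent, separation

\section{Introduction}\label{sec:intro}

Ahlswede, Cai, Li and Yeung \cite{acly} proved that one source can be multicast to several sinks at the rate of the smallest cut. Correlated sources with one sink had been treated earlier by Han \cite{han80} (see also Barros and Servetto \cite{bs}). Han \cite{han09} united the two results. His theorem concerns an acyclic network $\cN$ of independent finite-alphabet channels with the strong converse property. It says that a stationary ergodic finite-alphabet source $X_\Phi=(X_s)_{s\in\Phi}$ is transmissible to all the sinks if and only if
\begin{equation}\label{eq:han}
H(X_S|X_{\oS})\le\rho_{\cN}(S)\qquad(\emptyset\ne S\subset\Phi).
\end{equation}
Here $\rho_{\cN}(S)$ is the least total capacity of a cut between $S$ and a sink. The definition of transmissibility allows every channel an arbitrarily small extra rate.

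In this paper we solve the same problem for {\em arbitrary} discrete sources and {\em arbitrary} independent channels. We do so by estimating the optimal probability $P$ of correct decoding at every block length. We define a {\em matching index} $\Lambda$ from the source distribution, the cuts of the graph, and the performance of each channel used alone. For an acyclic network with $m$ channels we show that, up to explicit corrections that involve no alphabet size,
\begin{equation}\label{eq:informal}
\Lambda\ \lesssim\ P\ \lesssim\ \Lambda\sum_{j=0}^{m}\frac{(\ln(1/\Lambda))^j}{j!}.
\end{equation}
The function on the right cannot be lowered at any point. The two sides approach one together, which gives the condition for transmissibility. They also approach zero together, with the same exponent, which gives the exact form of the strong converse.

The difficulty is that the amount of information carried by a general channel fluctuates. A code can let a good realization of one channel make up for a bad realization of another, so decoding each channel separately can be strictly suboptimal. Fano's inequality, on which the converse in \cite{han09} rests, sees only averages. We instead write each channel as a mixture of {\em layers}, with weights that do not depend on the input. Each layer obeys a counting bound just as a noiseless link does.

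Networks of noisy links have been studied by many authors. For memoryless links, channel coding can be separated from network coding. This was shown by Song, Yeung and Cai \cite{syc} for one source, by Koetter, Effros and M\'edard \cite{kem} for general demands, and by Jalali and Effros \cite{je} for dependent sources (see also Tian, Chen, Diggavi and Shamai \cite{tcds}). Kosut and Kliewer \cite{kk1} obtained such equivalences for compound channels and some arbitrarily varying channels. For independent messages and discrete memoryless links, Fong and Tan \cite{ft} proved the strong converse, and the probability of correct decoding is known to decay exponentially outside the capacity region (see Kosut and Kliewer \cite{kk2}). These works do not identify the exponent. Liu and Li \cite{ll} give one-shot achievability bounds for very general acyclic networks.

General sources and channels, on the other hand, have been studied mostly without relays. Verd\'u and Han \cite{vh} treated channel coding, Miyake and Kanaya \cite{mk} treated Slepian--Wolf coding, and Vembu, Verd\'u and Steinberg \cite{vvs} and Han \cite{hanjscc} treated one source sent over one channel. In the memoryless case, exact exponents of correct decoding were found by Dueck and K\"orner \cite{dk} for one channel and by Oohama and Han \cite{oh} for Slepian--Wolf coding. Wang, Ingber and Kochman \cite{wik} showed that separation is optimal for this exponent with one source and one channel. To our knowledge, neither a matching condition for general channels nor the exact exponent was known for multicast over an arbitrary acyclic noisy network.

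The paper has six sections. Section \ref{sec:prelim} fixes the model, and Section \ref{sec:main} states and proves the main result. Section \ref{sec:dm} gives the single-letter exponent for memoryless networks, with cycles allowed. Section \ref{sec:ex} contains three examples, one of which shows that the upper bound in (\ref{eq:informal}) is sharp. Section \ref{sec:alt} gives another form of the transmissibility condition, which also applies to demands other than multicast.

\section{Preliminaries and Notations}\label{sec:prelim}

\qquad{\em A. Communication networks}

Let $G=(V,E)$ be a finite directed graph with $m=|E|$ edges. Parallel edges are allowed. The graph is acyclic except in Section \ref{sec:dm}. Two disjoint nonempty sets $\Phi,\Psi\subset V$ are given, the {\em source nodes} and the {\em sinks}, and every sink can be reached from every source node. The letter $S$ always denotes a nonempty subset of $\Phi$, and $\oS=\Phi\setminus S$. We write $\log$ for the binary logarithm and put
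\[
K=2^{|V|+|\Phi|}.
\]

\qquad{\em B. Sources and channels}

For each block length $n$, the source is a random vector $X_\Phi^n=(X_s^n)_{s\in\Phi}$ with values in a product of countable sets. Each edge $e$ carries a channel $w_e$, that is, a stochastic kernel between two standard Borel spaces, which acts on a whole block. A constraint on the codewords, such as a power constraint, is part of the input space. The noises of the channels are independent of one another and of the source.

As is usual in the information-spectrum approach \cite{hanbook}, no relation between different block lengths is assumed. We display the index $n$ only when it varies. If $p$ is the source distribution, we put
\[
h_S=\log\frac{1}{p(X_S|X_{\oS})}.
\]

Let $q_e(M)$ be the supremum of the probability of correct decoding when one of $M$ equally likely messages is sent over $w_e$ alone. Then $q_e(1)=1$, and discarding a worst message shows that $q_e$ is nonincreasing. Put $q_e(\infty)=\lim_{M\to\infty}q_e(M)$ and
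\begin{equation}\label{eq:cdelta}
c_e(\delta)=\log\max\{M\in\mathbb N\cup\{\infty\}: q_e(M)\ge1-\delta\}\qquad(0<\delta<1).
\end{equation}
The {\em capacity} and the {\em optimistic capacity} \cite{vvs} of the channel are, respectively,
\[
c_e=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{c_{e,n}(\delta)}{n},\qquad
\overline c_e=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{c_{e,n}(\delta)}{n}.
\]
The {\em strong converse property} means that $c_{e,n}(\delta)/n\to c_e$ for every $\delta\in(0,1)$.

We use two standard facts about a channel $u$ between standard Borel spaces \cite{kal1,kal2}. First, its output can be written as a measurable function of its input and an independent uniform variable. Second, for a finite measure $\mu$, the $\mu$-absolutely continuous part of $u(\cdot|y)$ has a density that is jointly measurable in the input and the output.

\qquad{\em C. Encoding and decoding}

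The {\em data} of a node are its own source word, if it has one, and the outputs of the channels entering it. A {\em code} specifies the input of each channel as a measurable function of the data of its tail. It also specifies, at each sink, an estimate of $X_\Phi$ as a measurable function of the data of that sink. The nodes act in a topological order. A node is not required to decode its incoming channels.

The code {\em succeeds} if all the estimates equal $X_\Phi$. Randomness shared by the nodes does not raise the optimal success probability, because a good realization of it can be fixed.

For an integer $k\ge0$, let $P^{(k)}$ be the supremum of the success probability when every edge carries a noiseless $k$-bit side link in addition to $w_e$. Thus $P=P^{(0)}$ is the optimum for the given network.

\begin{definition}[{\it transmissibility}]\label{def:trans}
Let $b_n>0$ and $b_n\to\infty$. The source is {\em transmissible at scale $b_n$} if $P_n^{(\lceil\tau b_n\rceil)}\to1$ for every $\tau>0$. When $b_n=n$ we simply call it {\em transmissible}. \QED
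\end{definition}

For $b_n=n$ the side links realize the augmented capacities $c_e+\tau$ of \cite[Definition 2.2]{han09}. A slower scale gives a more demanding notion.

\qquad{\em D. Capacity functions}

For $B\subset V$, the {\em cutset} $E_B$ consists of the edges from $B$ to $V\setminus B$. We call $B$ an {\em $S$-cut} if it contains $S$ and omits at least one sink. For weights $r=(r_e)\in[0,\infty]^E$ put
\[
\rho^r(S)=\min_{B:\ S\text{-cut}}\ \sum_{e\in E_B}r_e .
\]
The cutset of an $S$-cut has between $1$ and $m$ edges. So adding $\gamma\ge0$ to all the weights gives
\begin{equation}\label{eq:shift}
\rho^r(S)+\gamma\le\rho^{r+\gamma}(S)\le\rho^r(S)+m\gamma .
\end{equation}
The weights $r_e=c_e$ give Han's capacity function $\rho_{\cN}$. We write $\rho_\delta$ for the function given by $r_e=c_e(\delta)$, and define, for real $\gamma$,
\begin{equation}\label{eq:F}
F(\delta,\gamma)=\Pr\{h_S\le\rho_\delta(S)+\gamma\ \text{ for all }S\}.
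\end{equation}

\qquad{\em E. The matching index}

Let $\rho$ be a function of $S$ with values in $(-\infty,\infty]$. A function $a$ from the source words to $[0,1]$ is {\em admissible} for $\rho$ if
\begin{equation}\label{eq:adm}
\sum_{x_S}a(x_S,x_{\oS})\le2^{\rho(S)}\qquad\text{for all $S$ and all $x_{\oS}$}.
\end{equation}
Let $\pi(\rho)$ be the supremum of $\sum_xp(x)a(x)$ over the admissible $a$. This is a linear program that involves only the source and $\rho$. The {\em matching index} is
\begin{equation}\label{eq:Lambda}
\Lambda(\gamma)=\sup_{M\in\mathbb N^E}\ \pi(\rho^{\log M}+\gamma)\prod_{e\in E}q_e(M_e),\qquad \Lambda=\Lambda(0),
\end{equation}
where $\log M=(\log M_e)_{e\in E}$. Clearly $0<\Lambda(\gamma)\le1$.

The supremum in (\ref{eq:Lambda}) does not change if $M_e=\infty$ is permitted. Indeed, in the definition of $\pi$ it suffices to use functions $a$ of finite support. Such a function stays admissible when the infinite $M_e$ are replaced by large integers, and this replacement does not decrease $q_e(M_e)$.

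\begin{lemma}\label{lem:index}
For $0<\delta<1$, real $\gamma$ and $\beta\ge0$,
\begin{gather}
\Lambda(\gamma)\le\Lambda(\gamma+\beta)\le2^\beta\Lambda(\gamma),\label{eq:scale}\\
\Pr\{h_S\le\rho(S)\ \forall S\}\le\pi(\rho)\le\Pr\{h_S\le\rho(S)+\beta\ \forall S\}+2^{|\Phi|-\beta},\label{eq:pi}\\
(1-\delta)^mF(\delta,\gamma)\le\Lambda(\gamma)\le\max\bigl\{1-\delta,\ F(\delta,\gamma+\beta)+2^{|\Phi|-\beta}\bigr\}.\label{eq:LF}
\end{gather}
\end{lemma}

{\em Proof:} The quantity $\pi(\rho)$ is nondecreasing in $\rho$. If $a$ is admissible for $\rho+\beta$, then $2^{-\beta}a$ is admissible for $\rho$. These two facts give (\ref{eq:scale}).

Consider the words $x$ with $p(x)>0$ and $p(x_S|x_{\oS})\ge2^{-\rho(S)}$ for all $S$. Their indicator is admissible, which gives the left side of (\ref{eq:pi}). For the right side, take an admissible $a$ and an $S$ with $\rho(S)<\infty$. The words with $p(x_S|x_{\oS})<2^{-\rho(S)-\beta}$ contribute to $\sum_xp(x)a(x)$ at most
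\[
\sum_{x_{\oS}}p(x_{\oS})\,2^{-\rho(S)-\beta}\sum_{x_S}a(x_S,x_{\oS})\le2^{-\beta}.
\]
Sum this over $S$, and use $a\le1$ on the remaining words.

For the left side of (\ref{eq:LF}), take $\log M_e=c_e(\delta)$. For the right side, suppose first that $\log M_e>c_e(\delta)$ for some $e$. Then $q_e(M_e)<1-\delta$. Otherwise $\rho^{\log M}\le\rho_\delta$, and (\ref{eq:pi}) applies. \QED

\section{Main Result}\label{sec:main}

Throughout this section the source and the channels are arbitrary, as described in Section \ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For every discrete source and every acyclic network of independent channels, the following statements hold.

1) The source is transmissible at scale $b_n$ if and only if
\begin{equation}\label{eq:cond}
\lim_{n\to\infty}\Pr\Bigl\{\log\frac1{p(X_S^n|X_{\oS}^n)}>\rho_{\delta,n}(S)+\tau b_n\Bigr\}=0
\end{equation}
for all $S$, all $\delta\in(0,1)$ and all $\tau>0$.

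2) $P_n\to0$ if and only if $F_n(\delta,\gamma)\to0$ for all $\delta\in(0,1)$ and all constants $\gamma>0$.

3) For every $n$,
\begin{equation}\label{eq:order}
\frac{\Lambda_n}{4K}\le P_n\le4^m\Lambda_n\Bigl(1+\ln\frac1{\Lambda_n}\Bigr)^m .
\end{equation}
In particular, $\log P_n/\log\Lambda_n\to1$ whenever $P_n\to0$. \QED
\end{theorem}

Statements 2) and 3) concern the network without side links. We derive all three statements from the precise form of (\ref{eq:informal}). Define
\[
\Gamma_m(\lambda)=\lambda\sum_{j=0}^m\frac{(\ln(1/\lambda))^j}{j!}\quad(0<\lambda\le1),\qquad\Gamma_m(\lambda)=1\quad(\lambda>1).
\]
If $U_0,\dots,U_m$ are independent and uniform on $(0,1]$, then $-\ln(U_0\cdots U_m)$ has a gamma distribution, and so
\begin{equation}\label{eq:Gamma}
\Gamma_m(\lambda)=\Pr\{U_0U_1\cdots U_m\le\lambda\}=\Ex\min\Bigl\{1,\frac{\lambda}{U_1\cdots U_m}\Bigr\}.
\end{equation}
In particular, $\Gamma_m$ is continuous and strictly increasing on $(0,1]$.

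\begin{theorem}\label{thm:oneshot}
In the setting of Theorem \ref{thm:main}, at every block length, for every integer $k\ge0$ and every real $\gamma>0$,
\begin{equation}\label{eq:oneshot}
(1-K2^{-\gamma})\,\Lambda(k-\gamma)\ \le\ P^{(k)}\ \le\ \Gamma_m\!\left(\frac{\Lambda(m(k+\gamma))}{(1-2^{-\gamma})^m}\right).
\end{equation}
\QED
\end{theorem}

For more regular channels the result can be written with Han's capacity function. Let $\overline H(X_S|X_{\oS})$ be the infimum of the numbers $r$ with $\Pr\{h_S>nr\}\to0$, and put
\[
J_n(\tau)=\Pr\{h_S/n\le\rho_{\cN}(S)+\tau\ \text{ for all }S\}.
\]

\begin{corollary}\label{cor:han}
In the setting of Theorem \ref{thm:main}, let all the capacities $c_e$ be finite.

1) If $c_e=\overline c_e$ for all $e$, then the source is transmissible if and only if $\overline H(X_S|X_{\oS})\le\rho_{\cN}(S)$ for all $S$.

2) If all the channels have the strong converse property, then for every $\tau>0$,
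\[
J_n(-\tau)-o(1)\le P_n\le J_n(\tau)+o(1).
\]
\QED
\end{corollary}

\begin{remark}
For a stationary ergodic finite-alphabet source, $h_S/n$ converges in probability to the conditional entropy rate. So part 1) of the corollary contains Han's theorem. Part 2) adds that, under his assumptions, $P_n\to0$ whenever (\ref{eq:han}) fails. The hypothesis $c_e=\overline c_e$ is weaker than the strong converse property; it holds, for instance, for a finite mixture of binary symmetric channels. For completely general channels no condition of the form (\ref{eq:han}) can be correct (Example 1). \QED
\end{remark}

{\em Proof of Theorem \ref{thm:oneshot}}

{\em 1. Converse part:}

Write $|\mu|$ for the total mass of a measure $\mu$. Call a channel $v$ {\em $N$-bounded} if there is a measure $\mu$ with $|\mu|\le N$ and $v(\cdot|y)\le\mu$ for every input $y$. Every channel is regarded as $\infty$-bounded. A noiseless link with $N$ symbols is $N$-bounded. The first lemma says that bounded channels satisfy the same counting bound as noiseless links.

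\begin{lemma}\label{lem:cut}
Let each edge $e$ carry an $N_e$-bounded channel $v_e$, and fix a code. Let $a(x)$ be its success probability when the source word is $x$. Then $a$ is admissible for $\rho^{\log N}$.
\end{lemma}

{\em Proof:} Fix $S$, a word $x_{\oS}$, an $S$-cut $B$ and a sink $t\notin B$. We must show that $\sum_{x_S}a(x_S,x_{\oS})\le\prod_{e\in E_B}N_e$, and we may assume that this product is finite. Let $\mu_e$, $e\in E_B$, be the dominating measures, and let $\mu$ be their product. Realize every channel outside $E_B$ as a function of its input and an independent noise variable, and let $\omega$ be the collection of these variables. Let $z$ be the vector of outputs on $E_B$.

An edge entering $V\setminus B$ or lying inside it either belongs to $E_B$ or has its tail outside $B$. Every source node outside $B$ belongs to $\oS$. By induction along the topological order, the data of all the nodes outside $B$ are therefore functions of $(z,\omega,x_{\oS})$. In particular, the estimate at $t$ has the form $g(z,\omega,x_{\oS})$.

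Given $x$ and $\omega$, the coordinates of $z$ are generated one after another, and the conditional law of coordinate $e$ is at most $\mu_e$. So the law of $z$ is at most $\mu$. This holds even if some edges lead back from $V\setminus B$ into $B$. Hence
\[
\sum_{x_S}a(x_S,x_{\oS})\le\Ex_\omega\sum_{x_S}\mu\{z:g(z,\omega,x_{\oS})=(x_S,x_{\oS})\}\le|\mu|\le\prod_{e\in E_B}N_e,
\]
because the sets in the middle are disjoint. \QED

The second lemma is the key step. Its greedy choice of inputs is in the spirit of Feinstein's maximal codes \cite{fein} and of the greedy algorithm of Barman and Fawzi \cite{bf}. We use the point at which the greedy choice stops to split off a bounded channel, and then repeat the procedure on the remainder.

\begin{lemma}[{\it layers}]\label{lem:layers}
Let $0<\theta<1$. For each channel $w_e$ there are channels $v_{e,l}$ and numbers $M_{e,l}\in\mathbb N\cup\{\infty\}$, $l=0,1,\dots$, such that
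\begin{equation}\label{eq:layers}
w_e=\sum_{l\ge0}(1-\theta)\theta^l\,v_{e,l},\qquad
v_{e,l}\ \text{is }\frac{M_{e,l}}{1-\theta}\text{-bounded},\qquad
q_e(M_{e,l})\ge\theta^{l+1}.
\end{equation}
\end{lemma}

{\em Proof:} We first describe an operation on an arbitrary channel $u$. The symbols $\vee$ and $\wedge$ denote the maximum and the minimum of two measures. Put $\mu_0=0$. As long as there is an input $y$ with
\[
|\mu_j\vee u(\cdot|y)|>|\mu_j|+\theta,
\]
choose one, call it $y_{j+1}$, and put $\mu_{j+1}=\mu_j\vee u(\cdot|y_{j+1})$. Let $M\in\mathbb N\cup\{\infty\}$ be the number of inputs chosen; the first step is always possible. For every finite $j$ with $1\le j\le M$, the maximum-likelihood decoding regions $D_1,\dots,D_j$ of $y_1,\dots,y_j$ satisfy
\begin{equation}\label{eq:greedy}
\frac1j\sum_{i=1}^ju(D_i|y_i)=\frac{|\mu_j|}{j}>\theta .
\end{equation}

Suppose that $M$ is finite, and put $\mu=\mu_M$. Then $|\mu|\le M$. Since the procedure has stopped, every input $y$ satisfies
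\[
|\mu\wedge u(\cdot|y)|=1+|\mu|-|\mu\vee u(\cdot|y)|\ge1-\theta .
\]
Define
\[
v(\cdot|y)=\frac{\mu\wedge u(\cdot|y)}{|\mu\wedge u(\cdot|y)|}.
\]
This is a channel, by the joint measurability of densities. We have $(1-\theta)v(\cdot|y)\le\mu$ and $(1-\theta)v\le u$. Hence $v$ is $M/(1-\theta)$-bounded, and
\begin{equation}\label{eq:split}
u=(1-\theta)v+\theta u'
\end{equation}
for some channel $u'$. If $M=\infty$, both conclusions hold with $v=u'=u$.

Now start with $u_0=w_e$. Apply the operation to $u_l$, and call the results $M_{e,l}$, $v_{e,l}$ and $u_{l+1}$. By (\ref{eq:split}),
\[
w_e=\sum_{i<l}(1-\theta)\theta^iv_{e,i}+\theta^lu_l .
\]
Letting $l\to\infty$ gives the expansion in (\ref{eq:layers}). The same identity shows that $w_e\ge\theta^lu_l$. So the code (\ref{eq:greedy}) built for $u_l$ succeeds over $w_e$ with probability at least $\theta^{l+1}$. Thus $q_e(j)\ge\theta^{l+1}$ for all finite $j\le M_{e,l}$, and the last assertion follows. \QED

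We now prove the upper bound. Take $\theta=1-2^{-\gamma}$. Together with its side link, the layer $v_{e,l}$ is $2^{k+\gamma}M_{e,l}$-bounded. Let $U_e$, $e\in E$, be independent and uniform on $(0,1]$. Define $l_e$ by $\theta^{l_e+1}<U_e\le\theta^{l_e}$, and put $\widetilde M_e=M_{e,l_e}$. Then $\Pr\{l_e=l\}=(1-\theta)\theta^l$, and
\begin{equation}\label{eq:qU}
q_e(\widetilde M_e)\ge\theta^{l_e+1}\ge\theta U_e .
\end{equation}

Fix a code. Its success probability is an iterated integral in which each channel occurs once, so it is linear in each channel. By (\ref{eq:layers}), it equals the average over $(l_e)$ of the success probability of the same code on the channels $v_{e,l_e}$. Lemma \ref{lem:cut} and (\ref{eq:shift}) now give
\begin{equation}\label{eq:outage}
P^{(k)}\le\Ex\,\pi\bigl(\rho^{\log\widetilde M}+m(k+\gamma)\bigr).
\end{equation}
By (\ref{eq:Lambda}) and (\ref{eq:qU}), the quantity under the expectation is at most
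\[
\min\Bigl\{1,\ \frac{\Lambda(m(k+\gamma))}{\theta^m\prod_eU_e}\Bigr\}.
\]
The upper bound in (\ref{eq:oneshot}) follows from (\ref{eq:Gamma}).

{\em 2. Direct part:}

We use the random network code of \cite{acly,han09}, with the typical set replaced by a random set. We may assume that $K2^{-\gamma}<1$. Fix $M\in\mathbb N^E$ and a function $a$ admissible for $\rho^{\log M}+k-\gamma$. Put $N_e=2^kM_e$. On each edge, with its side link, fix a channel code for the message set $\mathbb Z_{N_e}$, and let $q'_e$ be its average success probability. We can take $q'_e$ as close to $q_e(M_e)$ as we wish.

Every node decodes its incoming channels. Its {\em state} consists of its source word, if any, and the decoded messages. Choose the following objects independently.
\begin{itemize}
\item For each edge $e$, a map $f_e$ from the states of its tail to $\mathbb Z_{N_e}$, with independent uniform values. It gives the message sent on $e$.
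\item For each edge $e$, a uniform element of $\mathbb Z_{N_e}$. It is added to the message before channel encoding and subtracted after channel decoding.
\item A set $T$ that contains each source word $x$ independently with probability $a(x)$.
\end{itemize}
Let $\xi_i(x)$ be the state of node $i$ when the source word is $x$ and all the channel decoders are correct. A sink $t$ outputs $x'$ if $x'$ is the only word in $T$ for which $\xi_t(x')$ equals its actual state. Otherwise it outputs a fixed word.

Fix the source word $x$. Let $x'$ differ from $x$ exactly in the components in $S$, and put $B^*=\{i:\xi_i(x)\ne\xi_i(x')\}$. Then $S\subset B^*$. Call $x'$ {\em confusable} with $x$ if $B^*$ omits a sink, that is, if $B^*$ is an $S$-cut.

Fix an $S$-cut $B$. If $B^*=B$, then for every $e\in E_B$, with tail $i$,
\[
\xi_i(x)\ne\xi_i(x')\quad\text{and}\quad f_e(\xi_i(x))=f_e(\xi_i(x')).
\]
Reveal the maps in the topological order of their tails. The two states of $i$ are known before $f_e$ is revealed. So the displayed event has conditional probability at most $1/N_e$, and $\Pr\{B^*=B\}\le\prod_{e\in E_B}N_e^{-1}$. Summing over $B$ and using (\ref{eq:shift}), we obtain
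\[
\Pr\{x'\text{ is confusable with }x\}\le2^{|V|}\,2^{-\rho^{\log M}(S)-k}.
\]
By (\ref{eq:adm}), the probability that $T\setminus\{x\}$ contains a word confusable with $x$ is therefore at most
\[
\sum_S2^{|V|}\,2^{-\rho^{\log M}(S)-k}\sum_{x'_S}a(x'_S,x_{\oS})\le K2^{-\gamma}.
\]
This event is independent of the event $x\in T$.

Finally, condition on $x$, $T$ and the maps $f_e$. The random shifts make each channel codeword uniform given everything that precedes it. So all the channel decoders are correct with probability $\prod_eq'_e$. If they are, if $x\in T$, and if no other word of $T$ is confusable with $x$, then every sink outputs $x$. The average success probability is thus at least
\[
(1-K2^{-\gamma})\Bigl(\sum_xp(x)a(x)\Bigr)\prod_eq'_e .
\]
Some realization of the code does at least as well. Taking the supremum over the channel codes, $a$ and $M$ completes the proof. \QED

{\em Proof of Theorem \ref{thm:main}}

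1) Condition (\ref{eq:cond}) says that $F_n(\delta,\tau b_n)\to1$ for all $\delta$ and $\tau$.

Suppose that the source is transmissible at scale $b_n$, and fix $\delta$ and $\tau$. Use the upper bound in (\ref{eq:oneshot}) with $k=\gamma=\lceil\tau b_n/(5m)\rceil$. Then $m(k+\gamma)\le\tau b_n/2$ for large $n$. Since $P_n^{(k)}\to1$ and $\Gamma_m$ is strictly increasing on $(0,1]$, we get $\Lambda_n(\tau b_n/2)\to1$. This quantity eventually exceeds $1-\delta$. So (\ref{eq:LF}), with $\gamma=\beta=\tau b_n/2$, gives $F_n(\delta,\tau b_n)\to1$.

Conversely, assume (\ref{eq:cond}), and take $k=\lceil\tau b_n\rceil$ and $\gamma=k/2$. By (\ref{eq:oneshot}) and (\ref{eq:LF}), for large $n$,
\[
P_n^{(k)}\ge(1-K2^{-k/2})(1-\delta)^mF_n(\delta,\tau b_n/2).
\]
The right side tends to $(1-\delta)^m$, and $\delta$ is arbitrary.

3) With $k=0$ and $\gamma=\log(2K)$, the lower bound in (\ref{eq:oneshot}) and (\ref{eq:scale}) give $P\ge\Lambda/(4K)$. With $k=0$ and $\gamma=1$, the upper bound, (\ref{eq:scale}) and (\ref{eq:Gamma}) give
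\[
P\le\Gamma_m(4^m\Lambda)\le4^m\Gamma_m(\Lambda)\le4^m\Lambda\bigl(1+\ln(1/\Lambda)\bigr)^m .
\]

2) By 3), $P_n\to0$ if and only if $\Lambda_n\to0$. Lemma \ref{lem:index} gives $F_n(\delta,\gamma)\le(1-\delta)^{-m}2^\gamma\Lambda_n$, which proves one direction. If all the $F_n(\delta,\beta)$ tend to zero, then (\ref{eq:LF}) gives $\limsup_n\Lambda_n\le\max\{1-\delta,2^{|\Phi|-\beta}\}$. Now let $\delta\uparrow1$ and $\beta\to\infty$. \QED

{\em Proof of Corollary \ref{cor:han}}

For all $\delta$ and $\tau>0$ we have $\rho_{\delta,n}\ge n(\rho_{\cN}-\tau)$ for large $n$. If $c_e=\overline c_e$ for all $e$, then for each $\tau>0$ there is also a $\delta$ with $\rho_{\delta,n}\le n(\rho_{\cN}+\tau)$ for large $n$. So (\ref{eq:cond}) with $b_n=n$ is equivalent to $J_n(\tau)\to1$ for all $\tau>0$. This proves 1).

Under the strong converse property, $\rho_{\delta,n}/n\to\rho_{\cN}$ for every $\delta$. By (\ref{eq:oneshot}) and (\ref{eq:LF}),
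\[
P_n\ge(1-\delta)^mF_n(\delta,-n\tau/2)-o(1)\ge(1-\delta)^mJ_n(-\tau)-o(1).
\]
For the other bound, use (\ref{eq:outage}) with $k=0$ and $\gamma=1$. Given an integer $j\ge1$, all the $l_e$ are less than $j$ with probability at least $1-m2^{-j}$. In that case $\log\widetilde M_e\le c_e(1-2^{-j})$, by (\ref{eq:qU}). Hence (\ref{eq:pi}) gives
\[
P_n\le m2^{-j}+F_n(1-2^{-j},\,m+n\tau/2)+o(1)\le m2^{-j}+J_n(\tau)+o(1).
\]
Since $\delta$ and $j$ are arbitrary, 2) follows. \QED

\section{Exponent for Memoryless Networks}\label{sec:dm}

In this section all the alphabets are finite. The source consists of $n$ independent letters with joint distribution $p_0$, and each edge carries $n$ uses of a discrete memoryless channel $W_e$.

The graph may now have cycles, so we also consider {\em synchronous} codes. Such a code uses every channel once at each of the times $1,\dots,n$. Each input symbol is a function of the source block at its tail, if any, and of the outputs received there at earlier times. Let $P_n^{\rm syn}$ be the optimal success probability of these codes.

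Let $Q$ be a distribution on the source letters. For each edge, let $Q_e$ be a joint distribution of an input letter $Y$ and an output letter $Z$, and put
\[
I_e=I_{Q_e}(Y;Z),\qquad D_e=\sum_{y,z}Q_e(y,z)\log\frac{Q_e(z|y)}{W_e(z|y)}.
\]
With $I=(I_e)_{e\in E}$ and $[r]^+=\max\{r,0\}$, define
\begin{equation}\label{eq:alpha}
\alpha=\min_{Q,\,(Q_e)}\Bigl\{D(Q\|p_0)+\sum_{e\in E}D_e+\max_S\bigl[H_Q(X_S|X_{\oS})-\rho^I(S)\bigr]^+\Bigr\}.
\end{equation}
The minimum is attained, because the expression is continuous on the compact set where it is finite.

\begin{theorem}\label{thm:dm}
For finite-alphabet memoryless sources and independent discrete memoryless channels, on a network with or without cycles,
\[
\lim_{n\to\infty}-\frac1n\log P_n^{\rm syn}=\alpha .
\]
If the network is acyclic, the same limit holds for $P_n$. Moreover, $\alpha=0$ if and only if (\ref{eq:han}) holds. \QED
\end{theorem}

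{\em Proof of Theorem \ref{thm:dm}}

The divergences in (\ref{eq:alpha}) vanish exactly when $Q=p_0$ and each $Q_e$ is generated by $W_e$. In that case $I_e\le c_e$, with equality for an optimal input distribution. This proves the last assertion.

{\em 1. Converse part:}

We condition on success, as in the change-of-measure method of Tyagi and Watanabe \cite{tw}. Fix a code of either kind, with success probability $P_c>0$. Number the $mn$ channel uses so that each input depends only on the source and on earlier outputs. Let $e(j)$ be the edge of the $j$-th use. The joint law of the source block and the outputs is
\[
\mathbb P(x,z)=p_0^n(x)\prod_{j=1}^{mn}W_{e(j)}(z_j|y_j),\qquad y_j=y_j(x,z^{j-1}).
\]
Let $(X,Z^{mn})$ have this law conditioned on success, and let $Y_j$ be the corresponding inputs. Let $Q$ be the average of the laws of the $n$ letters of $X$. Let $Q_e$ be the average of the laws of $(Y_j,Z_j)$ over the $n$ uses of $e$. Put
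\[
\Delta_0=nH(Q)-H(X),\qquad
\Delta_e=nH_{Q_e}(Z|Y)-\sum_{j:e(j)=e}H(Z_j|X,Z^{j-1}).
\]
These numbers are nonnegative, since conditioning reduces entropy and since entropy and conditional entropy are concave.

The conditioned law equals $\mathbb P/P_c$ on its support. By the chain rule,
\begin{equation}\label{eq:cost}
-\log P_c=\Ex[-\log\mathbb P(X,Z^{mn})]-H(X,Z^{mn})=nD(Q\|p_0)+n\sum_eD_e+\Delta_0+\sum_e\Delta_e .
\end{equation}

Fix an $S$-cut $B$. Let $A$ be the set of uses of the edges whose head is outside $B$, and let $Z_A^{<j}$ be the outputs of the uses in $A$ that precede $j$. Some sink lies outside $B$, and under the conditioned law it is always correct. So $X$ is a function of $Z_A$, and
\[
H(X_S|X_{\oS})=I(X_S;Z_A|X_{\oS})\le\sum_{j\in A}\bigl[H(Z_j|X_{\oS},Z_A^{<j})-H(Z_j|X,Z^{j-1})\bigr].
\]
For $e\in E_B$, bound the first entropy by $H(Z_j)$. The uses of $e$ then contribute at most $nI_e+\Delta_e$. If both ends of $e$ are outside $B$, then $Y_j$ is a function of $(X_{\oS},Z_A^{<j})$, and the first entropy is at most $H(Z_j|Y_j)$. The uses of $e$ then contribute at most $\Delta_e$. On the other hand,
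\[
H(X_S|X_{\oS})=H(X)-H(X_{\oS})\ge nH_Q(X_S|X_{\oS})-\Delta_0 .
\]
Choosing the best $B$, we find that for every $S$,
\[
\Delta_0+\sum_e\Delta_e\ge n\bigl[H_Q(X_S|X_{\oS})-\rho^I(S)\bigr]^+ .
\]
With (\ref{eq:cost}), this gives $P_c\le2^{-n\alpha}$ for every $n$.

{\em 2. Direct part:}

Let $Q$ and $(Q_e)$ attain the minimum in (\ref{eq:alpha}). The theorem of Dueck and K\"orner \cite{dk} states that, for $R>c_e$,
\[
\lim_{n\to\infty}-\frac1n\log q_{e,n}(\lceil2^{nR}\rceil)=\min_{Q'_e}\{D'_e+[R-I'_e]^+\},
\]
where $D'_e$ and $I'_e$ are computed from $Q'_e$. The right side is at most $R-c_e$, so by monotonicity the limit is zero for $R\le c_e$. In either case,
\begin{equation}\label{eq:dk}
q_{e,n}(\lceil2^{nI_e}\rceil)\ge2^{-nD_e-o(n)} .
\end{equation}

Choose $n$-types $Q^{(n)}\to Q$ supported within the support of $Q$, and let $T_n$ be their type classes. Then $p_0^n(T_n)\ge2^{-nD(Q\|p_0)-o(n)}$. Also, $T_n$ has at most $2^{nH_{Q^{(n)}}(X_S|X_{\oS})}$ elements with a given $x_{\oS}$ \cite{ck}. Taking $a$ to be a suitable multiple of the indicator of $T_n$, we obtain, for any real-valued set functions $\rho_n$ with $\rho_n/n\to\rho$,
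\begin{equation}\label{eq:types}
-\frac1n\log\pi(\rho_n)\le D(Q\|p_0)+\max_S\bigl[H_Q(X_S|X_{\oS})-\rho(S)\bigr]^++o(1).
\end{equation}
For an acyclic network, (\ref{eq:dk}) and (\ref{eq:types}) give $\Lambda_n\ge2^{-n\alpha-o(n)}$. The claim for $P_n$ follows from (\ref{eq:order}).

For synchronous codes we unfold the network in time, as in \cite{acly}. Fix an integer $d>|V|$ and put $\nu=\lfloor n/d\rfloor$. Form an acyclic network on $V\times\{0,\dots,d\}$, with source nodes $\Phi\times\{0\}$ and sinks $\Psi\times\{d\}$. For $1\le j\le d$ it has two kinds of edges.
\begin{itemize}
\item For each edge $e$ from $i$ to $i'$, an edge from $(i,j-1)$ to $(i',j)$ carries $\nu$ uses of $W_e$. We assign it $\lceil2^{\nu I_e}\rceil$ messages.
\item For each node $i$, a noiseless {\em memory edge} leads from $(i,j-1)$ to $(i,j)$. It has $\lceil2^{n\sum_eI_e}\rceil$ symbols, and we assign it that many messages.
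\end{itemize}
Every code for this network can be run as a synchronous code on the original one.

Take a cut of the new network that contains $S\times\{0\}$ and omits a sink $(t,d)$. Let $B_j\subset V$ be its part at level $j$. If its cutset contains a memory edge, its weight is at least $n\rho^I(S)$. Otherwise $S\subset B_0\subset\dots\subset B_d$ and $t\notin B_d$. Then $B_{j-1}=B_j$ for at least $d-|V|$ values of $j$, and each of these contributes at least $\nu\rho^I(S)$. So the new capacity function is at least $(d-|V|)\nu\rho^I(S)$.

Apply the lower bound in (\ref{eq:order}) to the new network, whose size does not depend on $n$. By (\ref{eq:dk}) and (\ref{eq:types}),
\[
\limsup_{n\to\infty}-\frac1n\log P_n^{\rm syn}\le D(Q\|p_0)+\sum_eD_e+\max_S\Bigl[H_Q(X_S|X_{\oS})-\Bigl(1-\frac{|V|}d\Bigr)\rho^I(S)\Bigr]^+ .
\]
Letting $d\to\infty$ completes the proof. \QED

\section{Examples}\label{sec:ex}

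Each example has one source node and one sink. We write $h$ for $h_\Phi$.

{\em Example 1 (one number per channel is not enough).} Let $w^{\rm ev}$ carry $n$ bits without error when $n$ is even, and have a constant output when $n$ is odd. Let $w^{\rm od}$ do the opposite.

Two copies of $w^{\rm ev}$ in parallel transmit no memoryless source of positive entropy. The same is true of two copies of $w^{\rm od}$. Any numbers that made (\ref{eq:han}) correct in place of the capacities would therefore be zero for both channels. But for $w^{\rm ev}$ in parallel with $w^{\rm od}$ we have $\rho_{\delta,n}\ge n$ for all $n$. The uniform binary source then satisfies (\ref{eq:cond}) and is transmissible. So the cuts must be evaluated before the limit in $n$ is taken.

{\em Example 2 (the function $\Gamma_m$ is optimal).} Fix $m\ge1$ and $0<\lambda<1$, and put $\ell=\ln(1/\lambda)$. Let $T_0,\dots,T_m$ be independent exponential variables with mean one, drawn once for the whole block.

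Join the source node to the sink by $m$ parallel edges. Edge $e\in\{1,\dots,m\}$ carries $n$ uses of a binary erasure channel that delivers each bit with probability $C_e=\min\{1,T_e/\ell\}$. The source consists of $n$ Bernoulli letters, independent given $T_0$, whose parameter lies in $[0,1/2]$ and has binary entropy $H=[1-T_0/\ell]^+$. The source and the channels are stationary but not ergodic. We claim that, for every nonnegative sequence $\gamma_n=o(n)$,
\begin{equation}\label{eq:sharp}
\Lambda_n(\gamma_n)\to\lambda\qquad\text{and}\qquad P_n\to\Gamma_m(\lambda).
\end{equation}

Let $N_e$ be the number of bits delivered on $e$. Then $N_e/n\to C_e$ in probability. Also $h/n\to H$ in probability. To see this, note that $h$ is the logarithm of the size of the type class plus the self-information of the type. The latter exceeds $2\log(n+1)$ with probability at most $1/(n+1)$.

Take any sequence of vectors $M$, and pass to a subsequence along which $\frac1n\log M_e\to r_e\in[0,\infty]$ for every $e$. Put $r=\sum_er_e$. From $q_e(M_e)\le\Ex\min\{1,2^{N_e}/M_e\}$, and from (\ref{eq:pi}) with $\beta=\sqrt n$, we get
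\[
\limsup q_e(M_e)\le\Pr\{C_e\ge r_e\}\le\lambda^{r_e},\qquad
\limsup\pi(\rho^{\log M}+\gamma_n)\le\Pr\{H\le r\}=\lambda^{[1-r]^+}.
\]
The product of these bounds is at most $\lambda$. Conversely, take all $M_e=1$ and let $a$ be the indicator of the all-zero word. This gives $\Lambda_n(\gamma_n)\ge\Pr\{H=0\}=\lambda$, and the first limit in (\ref{eq:sharp}) follows.

Next, give each source word an independent uniform codeword of $mn$ bits. Let the sink choose the most probable source word that agrees with the delivered bits. At most $2^h$ words are at least as probable as the true one, so the error probability is at most $\Ex\min\{1,2^{h-\sum_eN_e}\}$. Hence
\[
\liminf_nP_n\ge\Pr\Bigl\{H<\sum_eC_e\Bigr\}=\Pr\{T_0+\dots+T_m>\ell\}=\Gamma_m(\lambda).
\]
Theorem \ref{thm:oneshot} with $k=0$ and $\gamma=\sqrt n$ gives the opposite inequality, which proves (\ref{eq:sharp}).

Thus $\Gamma_m$ cannot be replaced in (\ref{eq:oneshot}) by a continuous function that is smaller at any point of $(0,1)$. Letting $\lambda\to0$ shows that the power $m$ of the logarithm in (\ref{eq:order}) cannot be reduced either.

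{\em Example 3 (a line of binary symmetric channels).} Send $n$ uniform bits through $m\ge2$ binary symmetric channels in series. Each is used $n$ times and has crossover probability $\epsilon\in(0,1/2)$. Let $h_2$ and $d_2$ denote the binary entropy and divergence.

In (\ref{eq:alpha}) the uniform $Q$ is optimal, because $D(Q\|p_0)=1-H(Q)$. What remains is
\[
\sum_eD_e+\max_e(1-I_e)\ge\frac1m\sum_e\bigl(mD_e+H_{Q_e}(Z|Y)\bigr)\ge\min_{0\le u\le1}\{m\,d_2(u\|\epsilon)+h_2(u)\}.
\]
Equality holds when each $Q_e$ has a uniform input and is binary symmetric with the minimizing crossover probability $u$. Evaluating the minimum gives
\[
\alpha=-(m-1)\log\bigl(\epsilon^{m/(m-1)}+(1-\epsilon)^{m/(m-1)}\bigr).
\]
This is the R\'enyi entropy of the noise of order $m/(m-1)$. It increases to $h_2(\epsilon)$ as $m\to\infty$. A single cut gives only the smaller exponent $-\log(1-\epsilon)$, so the exponent of a network cannot be found by examining one cut at a time.

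\section{Alternative Transmissibility Condition}\label{sec:alt}

Transmissibility can also be expressed in terms of a network of noiseless links. In this form the result no longer depends on the multicast demand.

Return to the acyclic model of Section \ref{sec:prelim}, but let $\Phi$ and $\Psi$ overlap. Let each sink produce an element of some standard Borel space. A {\em demand} is a measurable set $\cR$ of tuples consisting of a source word and the outputs of the sinks, and a code succeeds if its tuple lies in $\cR$. This covers sinks that want different sources, side information at the sinks, computation of functions, and excess-distortion criteria.

Let $P_{\cR}^{(k)}$ be the optimal success probability with $k$-bit side links. For $M\in\mathbb N^E$, let $\pi_{\cR}(M)$ be the optimal success probability when each edge $e$ is instead a noiseless link with $M_e$ symbols. Put
\[
L^{(k)}=\sup_{M\in\mathbb N^E}\ \pi_{\cR}(2^kM)\prod_eq_e(M_e).
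\]
This is the performance guaranteed by a separate channel code on each edge.

\begin{theorem}\label{thm:alt}
Consider an acyclic network of independent channels with $q_e(\infty)=0$ for all $e$ at every block length. (This holds, for example, if the output alphabets are finite.) For every discrete source, every demand, and all integers $k\ge0$ and $\gamma\ge1$,
\begin{equation}\label{eq:alt}
L^{(k)}\le P_{\cR}^{(k)}\le\bigl(1-\exp(-2^\gamma)\bigr)^{-m}\,\Gamma_m\!\left(\frac{L^{(k+2\gamma)}}{(1-2^{-\gamma})^m}\right),
\end{equation}
where $\Gamma_m(0)=0$. Consequently, for any scale $b_n\to\infty$, these two conditions are equivalent:

\quad 1) $P_{\cR,n}^{(\lceil\tau b_n\rceil)}\to1$ for every $\tau>0$;

\quad 2) $L_n^{(\lceil\tau b_n\rceil)}\to1$ for every $\tau>0$. \QED
\end{theorem}

The proof uses the familiar simulation of a channel by rejection sampling (cf.\ \cite{hjmr,crbt}).

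\begin{lemma}\label{lem:sim}
Let $v$ be $N$-bounded, with $N<\infty$. With shared randomness, a noiseless link with $J$ symbols can realize a channel $\tilde v\ge(1-\exp(-J/N))\,v$.
\end{lemma}

{\em Proof:} Scale the dominating measure $\mu$ so that $|\mu|=N$. The two ends share independent samples $Z_1,\dots,Z_J$ from $\mu/N$. On input $y$, the sender marks each $Z_j$ independently with probability $\frac{dv(\cdot|y)}{d\mu}(Z_j)$. It sends the first marked index, or the index $1$ if there is none, and the receiver outputs that sample. Each sample is marked with probability $1/N$, and a marked sample has law $v(\cdot|y)$. Some sample is marked with probability at least $1-\exp(-J/N)$. \QED

{\em Proof of Theorem \ref{thm:alt}}

For the upper bound, decompose the channels as in the converse part of Theorem \ref{thm:oneshot}, with $\theta=1-2^{-\gamma}$. Fix a code and the indices $l_e$. Each layer with its side link is $2^{k+\gamma}\widetilde M_e$-bounded, and $\widetilde M_e$ is finite because $q_e(\infty)=0$. Simulate it by Lemma \ref{lem:sim} with $J=2^{k+2\gamma}\widetilde M_e$. This turns the code into a randomized code for a noiseless network. The success probability is an iterated integral of a nonnegative function against the channels, so the success probability on the layers is at most
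\[
\bigl(1-\exp(-2^\gamma)\bigr)^{-m}\,\pi_{\cR}(2^{k+2\gamma}\widetilde M).
\]
By (\ref{eq:qU}), the last factor is at most $\min\{1,L^{(k+2\gamma)}/(\theta^m\prod_eU_e)\}$. Now average and use (\ref{eq:Gamma}).

For the lower bound, run a code for the noiseless network over randomly shifted channel codes, as in the direct part of Theorem \ref{thm:oneshot}. For every source word, all the channel decoders are correct with probability $\prod_eq'_e$, and $q'_e$ can be taken arbitrarily close to $q_e(M_e)$.

The lower bound shows that 2) implies 1). The upper bound with $k=\gamma=\lceil\tau b_n/4\rceil$ shows that 1) implies 2). \QED

\begin{remark}[{\it Separation}]
For acyclic networks and the criterion of vanishing failure probability with side links, Theorem \ref{thm:alt} extends the separation of channel coding in \cite{syc,kem,je} to channels with arbitrary memory. Example 2 shows that separation can be strictly suboptimal at a fixed error probability. The further separation of Slepian--Wolf coding from network coding is a different question, discussed in \cite{han09}. \QED
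\end{remark}

\begin{remark}
Independence of the channels cannot be dropped. Two parallel binary channels that add the same uniform noise word are useless separately, yet together they carry $n$ bits. We have not treated cycles for channels with memory, where a return path can raise the capacity of a link (cf.\ \cite{kk1}). Finally, suppose that the channels lack the strong converse property and that $P_n$ stays away from both $0$ and $1$. Then Theorem \ref{thm:oneshot} bounds $P_n$ but does not in general determine its limit. \QED
\end{remark}

\end{document}
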